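\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algorithm2e}
\newcommand{\N}{\mathcal{N}}
\newcommand{\lab}{\operatorname{label}}
\newcommand{\true}{\mathsf{true}}

\title{A short proof for active learning of timed automata
with unobservable resets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A learner that infers a timed automaton from queries sees delays and
actions, but no clock resets. For reset-free event-recording automata,
Henry, J\'eron and Markey store all reset hypotheses in one decision
graph and prune the \emph{invalid} ones. Their main result is that this
pruning is sound, and that the graph can be kept complete, consistent
and well guarded while always leaving a choice of resets.

We give a short, self-contained proof. The graph is defined directly
from the observations and a list of \emph{cuts}. Any defect in it yields
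a new invalid word or a new cut, and there are finitely many of either.

The same argument covers all deterministic timed automata with known
clocks and maximal constant, and locates a guard with logarithmically
many queries. We also correct a hypothesis in the local form of the result.
\end{abstract}

\section{Introduction}

In active learning~\cite{Ang87}, a learner identifies a language by
questioning a teacher. A \emph{membership query} asks whether a word is
in the language. An \emph{equivalence query} submits an automaton, and is
answered by a counterexample if that automaton is wrong. When the target
is a timed automaton~\cite{AD94}, the answers do not say which clocks were
reset, so the learner does not know which values the guards have tested.

Grinchtein, Jonsson and Pettersson~\cite{GJP06} learn event-recording
automata, whose resets are dictated by the actions, by means of timed
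decision trees. Hidden resets have been guessed~\cite{ACZ20,TZA24}, left
to a constraint solver~\cite{XAZ22}, or handled through Myhill--Nerode
characterizations~\cite{Wag23,DGS26}; these works use observation tables.
Henry, J\'eron and Markey~\cite{HJM20} instead extend decision trees to
\emph{reset-free event-recording automata} (RERA). Their \emph{timed
decision graph} branches on every reset, introduces a guard only when the
observations call for it, and discards the branches that are \emph{invalid}.

Their main result is stated as a chain of propositions. Invalid words
cannot occur in a model of the observations (Proposition~12 of the arXiv
version). Observations can be added while pruning exactly the invalid
states (Propositions~13--15). The graph can then be made complete,
consistent and well guarded (Proposition~22, with guards supplied by
Propositions~18 and~19). Finally, it has an admissible reset strategy,
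from which a candidate automaton is built (Section~5 there). The proofs
follow ten procedures that maintain two graphs, and refer to~\cite{GJP06}
for the search for guards.

We obtain these guarantees, in Proposition~\ref{pr:sound} and
Theorem~\ref{th:main}, from one definition and one loop. There are three
simplifications.
\begin{itemize}
\item The graph is a function of the observations and of a list of cuts.
No invariant has to be carried through insertion and pruning.
\item Inconsistency and invalidity have a common remedy, which is to
separate two symbolic words lying in the same state. For invalidity, the
definition itself provides the two words, and no search is needed.
\item For inconsistency, one binary search in a sorted list of numbers
suffices. For words of length~$n$, alphabet~$\Sigma$ and maximal
constant~$K$, it takes $O(\log(nK))$ queries, where the three-phase search
of~\cite{HJM20} has the bound $O(n|\Sigma|\log K)$.
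\end{itemize}
The loop replaces the original procedures; we do not verify their
pseudo-code. One statement also has to be amended: the hypothesis under
which Proposition~22 rebuilds a proper subtree is too weak
(Example~\ref{ex:high}). For the whole graph no hypothesis is needed.

The closest work is~\cite{HJM20}, and we know of no other proof of its
result. The graph, invalidity and the rule for splitting guards come from
there. Adjacent pairs, their search among convex combinations, and folding
along a preorder go back to~\cite{GJP06}. Classifying words by all their
sums of consecutive delays is used in~\cite{Wag23}, and the choice of resets
is treated as a safety game in~\cite{BSJK11}. The main proof relies on no
external result. Pseudo-code is in Appendix~\ref{app:algo} and all proofs
are in Appendix~\ref{app:proofs}.

\section{Preliminaries}

\subsection{Timed automata}

The learner knows a finite alphabet $\Sigma$, a finite set $X$ of clocks,
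a bound $K\in\mathbb N$, and for each $a\in\Sigma$ a nonempty family
$R_a\subseteq 2^X$ of allowed resets. RERA are the case
$X=\{x_a\mid a\in\Sigma\}$ and $R_a=\{\emptyset,\{x_a\}\}$. Taking $R_a=2^X$
allows arbitrary resets.

A \emph{constraint} has the form $x\prec k$ with $x\in X$,
${\prec}\in\{<,\le,\ge,>\}$ and $k\in\{0,\dots,K\}$. A \emph{guard} is a
conjunction of constraints, viewed as a set of valuations
$X\to\mathbb R_{\ge0}$. Two reals are \emph{$K$-equivalent} if they lie in
the same set among $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$. A \emph{class}
is a product of such sets, one per clock. Classes are guards, guards are
unions of classes, and two distinct classes are separated by a constraint.

An \emph{automaton} has finitely many locations, one initial and some
accepting, and transitions $(\ell,g,a,r,\ell')$ with $g$ a guard and
$r\in R_a$. Clocks start at~$0$. To read $(t,a)$, the automaton adds $t$ to
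all clocks, takes an $a$-transition whose guard holds, and sets the clocks
of $r$ to~$0$. It accepts a timed word $(t_1,a_1)\cdots(t_n,a_n)$ if it reads
it and ends in an accepting location. All automata are \emph{deterministic}:
transitions with the same source and action, and with intersecting guards,
have the same reset and target. Adding a rejecting sink makes an automaton
\emph{total}, that is, able to read every word.

\subsection{Timed languages}

A \emph{guarded word} is a sequence $p=(g_1,a_1,r_1)\cdots(g_n,a_n,r_n)$ with
$r_i\in R_{a_i}$; its length is $|p|=n$. A timed word $w$ \emph{satisfies}
$p$ if it has the same actions and can be read along these guards and resets.
A guarded word is \emph{$K$-closed} if its guards are classes. For $K$-closed
$u$, we write $u\subseteq p$, and say that $p$ \emph{contains} $u$, if the
actions and resets agree and each class of $u$ is included in the
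corresponding guard of $p$. An automaton \emph{executes} $u$ if some path from
its initial location is labelled by a guarded word containing $u$.

Once the resets are fixed, $w$ satisfies exactly one $K$-closed word $u$, and
it satisfies a guarded word $p$ with these resets if and only if
$u\subseteq p$. The last reset plays no role in satisfaction. Omitting it
gives a \emph{pending word} $e=p(g,a)$, for which we use the same vocabulary.
We write $e\cdot r$ for $p(g,a,r)$.

Whatever the resets, the value of a clock at the $i$-th guard is a
\emph{block sum} $t_j+\dots+t_i$. This has two consequences.
\begin{description}
\item[(P1)] The timed words satisfying $p$ form a convex set, since they are
defined by linear inequalities on the delays.
\item[(P2)] Call two timed words \emph{similar} if they have the same actions
and their corresponding block sums are $K$-equivalent. By induction on the
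position, similar words take the same transitions in every automaton.
\end{description}

\section{Observation structure}
\label{sec:structure}

The teacher holds a target automaton. The \emph{sign} of a timed word is $+$
if the target accepts it and $-$ otherwise. The \emph{observations} form a
finite, nonempty, prefix-closed set $W$ of timed words of known sign. Adding
a word to $W$ always includes querying and adding its prefixes. For
effectiveness, observed delays may be taken rational. A \emph{model} is an
automaton that gives every observation its sign.

A guarded or pending word is \emph{observed} if some observation satisfies
it, and $\lab(p)$ is the set of signs of the observations satisfying $p$. The
observed $K$-closed words form a finite tree. This is the timed observation
graph of~\cite{HJM20}; by definition it represents every observation under
every choice of resets, and nothing else.

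\begin{definition}
The \emph{invalid} $K$-closed words form the least set that contains $u$
whenever
\begin{enumerate}
\item[(i)] $\lab(u)=\{+,-\}$, or
\item[(ii)] for some class $z$ and action $a$, it contains $u(z,a,r)$ for all
$r\in R_a$, or
\item[(iii)] it contains a prefix of $u$.
\end{enumerate}
A guarded word is \emph{invalid} if it contains an invalid $K$-closed word,
and \emph{valid} otherwise.
\end{definition}

Invalid words stay invalid when $W$ grows. Call a word \emph{losing} if it is
obtained from rules (i) and (ii) alone. The name refers to the game in which
an opponent plays classes and actions, and the learner answers with resets.

\begin{proposition}\label{pr:sound}
Losing words are observed, and a $K$-closed word is invalid if and only if it
has a losing prefix. No model executes an invalid $K$-closed word. In
particular, the empty word $\epsilon$ is valid.
\end{proposition}

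Invalidity is thus computed by one pass from the leaves of the observation
graph to its root.

\begin{definition}
A \emph{timed decision graph} is a finite tree with root $\epsilon$ in which
guarded words (\emph{language states}) alternate with pending words
(\emph{decision states}). The successors of a language state $p$ have the form
$p(g,a)$; for each action that occurs, their guards partition the valuations.
The successors of a decision state $e$ have the form $e\cdot r$.
The subtree rooted in a language state $s$ is
\begin{itemize}
\item \emph{complete} if every observation with a prefix satisfying $s$
satisfies one of its language states;
\item \emph{consistent} if $|\lab(p)|=1$ for each of its language states $p$;
\item \emph{exactly pruned} if its language states are valid, and each of its
decision states $e$ has all valid words $e\cdot r$ as successors.
\end{itemize}
\end{definition}

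A \emph{reset strategy} picks a reset $r$ for each decision state $e$. It is
\emph{admissible} if $e\cdot r$ is always a state. Following such a strategy
from the root gives a tree-shaped automaton, the \emph{resulting tree}. Its
locations are the language states reached, and those with label $\{+\}$ accept.

\section{Updating the observation structure}
\label{sec:updates}

We first define the graph and name the two ways in which it can be defective
(Sec.~\ref{sub:add}). We give a repair for each (Secs.~\ref{sub:incons}
and~\ref{sub:inval}), and then iterate the repairs (Sec.~\ref{sub:rebuild}).

\subsection{Adding observations and cuts}
\label{sub:add}

A cut records that two symbolic words must be kept apart.

\begin{definition}
A \emph{cut} is a triple $(d,d',c)$, where $d$ and $d'$ are observed pending
$K$-closed words, and the constraint $c$ is true on the last class of $d$ and
false on that of $d'$. It \emph{applies} to a pending word $e$ if
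$d\subseteq e$ and $d'\subseteq e$.

For a list $C$ of cuts, the graph $\N(W,C)$ is grown from $\epsilon$ as
follows. For each language state $p$ and action $a$ such that $p(\true,a)$ is
observed, start from the partition $\{\true\}$ and go through $C$ in order. If
the current cut $(d,d',c)$ applies to $p(g,a)$ for a part $g$, replace $g$ by
$g\wedge c$ and $g\wedge\neg c$. Each final part $g$ gives a decision state
$p(g,a)$, whose successors are the valid words $p(g,a,r)$.
\end{definition}

A \emph{defect} is a language state with label $\{+,-\}$, or a decision state
with no successor.

\begin{lemma}\label{lem:graph}
$\N(W,C)$ is an exactly pruned timed decision graph, and all its states are
observed. No cut of $C$ applies to any of its decision states. A subtree
without defect is complete and consistent.
\end{lemma}

To record an observation it is therefore enough to add it to $W$. The graph
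need not be recomputed from scratch: existing partitions do not depend on
$W$, and only the $K$-closed words satisfied by prefixes of the new
observation can become losing.

Both repairs use the same operation. Let $u\ne u'$ be observed $K$-closed
words contained in the same state. Let $c$ be a constraint that is true on the
$i$-th class of $u$ and false on that of $u'$. To \emph{separate $u$ from $u'$
by $c$ at position $i$} is to truncate both just before their $i$-th reset,
obtaining $d$ and $d'$, and to append $(d,d',c)$ to $C$.

\subsection{Repairing an inconsistency}
\label{sub:incons}

\begin{definition}
Fix a sequence of resets. Two timed words $y,y'$ with the same actions and
opposite signs form an \emph{adjacent pair} if, at every position, the values
$\nu,\nu'$ of each clock satisfy $|\nu-\nu'|<1$ when $\nu$ is an integer, and
are $K$-equivalent otherwise.
\end{definition}

Suppose that the $K$-closed words of such a pair differ, first at position
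$i$, and let $x$ be a clock whose values there are not $K$-equivalent. Then
$\nu$ is an integer $k$, and $k\le K$, since otherwise both values exceed $K$.
Exactly one of $x\le k$ and $x\ge k$ fails for $\nu'$. That constraint is a
\emph{consistency guard} of the pair at position $i$.

\begin{lemma}\label{lem:search}
Given two timed words with the same $n$ actions and opposite signs, at most
$2+\log_2((K+1)n^2)$ membership queries find, on the segment between them, a
pair that is adjacent for every sequence of resets.
\end{lemma}

To \emph{repair} a language state $p$ with label $\{+,-\}$, apply the lemma to
two observations of opposite signs satisfying $p$, and add the resulting pair
to $W$. By (P1), its members satisfy $K$-closed words $u,u'\subseteq p$. If
$u=u'$, this word has just become invalid and nothing more is done. Otherwise,
separate $u$ from $u'$ by a consistency guard.

\subsection{Repairing a decision state with no successor}
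\label{sub:inval}

Let $e=p(g,a)$ be a decision state with no successor. For each $r\in R_a$ the
word $e\cdot r$ is invalid, so we can choose $d_r\subseteq e$ with $d_r\cdot r$
invalid. We call $d_r$ a \emph{cause} of this invalidity.

\begin{lemma}\label{lem:causes}
The causes $d_r$, for $r\in R_a$, are observed and are not all equal.
\end{lemma}

Take two distinct causes and the last position $i$ at which they differ. A
constraint separating their $i$-th classes is a \emph{validity guard} at
position $i$. To \emph{repair} $e$, separate the two causes by such a guard.

Separating the causes is what~\cite{HJM20} requires of a validity guard. That
paper also spends queries on choosing its constant. One may still do so, as
our proof allows any separating constraint. It also places the guard at the
last position of $e$. Our rule does the same when the causes differ there, but
they need not.

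\begin{example}\label{ex:high}
Take one action $a$, one clock $x$ and $K=2$. The target RERA accepts the words
with three delays $(t_1,t_2,t_3)$ such that
\[
(t_1<1\text{ and }t_3<1)\quad\text{or}\quad(t_1\ge1\text{ and }t_2+t_3>2).
\]
It resets $x$ at the first action, and at the second one only if $t_1<1$.
Observe the following words and their prefixes:
\[
(0.5,0.5,0.9)^+,\quad(0.5,0.5,1.1)^-,\quad
(1.5,0.5,1.4)^-,\quad(1.5,0.5,1.6)^+.
\]
The state $s=(\true,a,\{x\})$ has label $\{-\}$. It is valid, because the
target executes every $K$-closed word in it. If the second action does not
reset $x$, the first two observations have the same $K$-closed word. If it
does, the last two have. So $s(g,a)$ has no valid successor for any guard $g$
that allows $x=0.5$. No subtree rooted in $s$ is both complete and free of
invalid states: a validity guard is needed at position~$1$.

On the other hand, pruning leaves no inconsistent state below $s$, and on the
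segments between the four words the sign never changes at an integer value
of~$t_1$. Proposition~22 of~\cite{HJM20} assumes only that no
\emph{consistency} guard falls above the rebuilt state. The same must be
assumed of validity guards.
\end{example}

\subsection{Iterating the repairs}
\label{sub:rebuild}

A word \emph{passes through} $e$ if one of its prefixes satisfies $e$ or, for
a $K$-closed word, is contained in $e$.

\begin{definition}
A subtree is \emph{well guarded} if, for each of its decision states $p(g,a)$,
every constraint of $g$ is, up to negation, a consistency or validity guard at
position $|p|+1$ for two words that pass through some $p(g',a)$ with
$g\subseteq g'$.
\end{definition}

\begin{theorem}\label{th:main}
Let $W$ be any set of observations, $m$ the greatest length of a word in $W$,
and $C$ the list of cuts made by earlier repairs, possibly empty.
\begin{enumerate}
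\item Every sequence of repairs is finite, and only queries words of length at
most~$m$.
\item Once no defect is left, the graph is complete, consistent, well guarded
and exactly pruned. It has an admissible reset strategy, and the resulting tree
of every such strategy is a model.
\item Suppose that only the defects in the subtree of a language state $s$ are
repaired, that $s$ remains valid, and that no guard is placed at a position
$i\le|s|$. Then this subtree ends up complete, consistent, well guarded and
exactly pruned, and no guard outside it is split.
\end{enumerate}
\end{theorem}

Item~3 is the amended Proposition~22. In~\cite{HJM20} the adjacent pairs are
queried before the rebuilding starts, so there too $s$ is assumed valid after
these queries.

\section{Building a candidate automaton}
\label{sec:candidate}

By Theorem~\ref{th:main}, a resulting tree $T$ can already be submitted to the
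teacher. As in~\cite{GJP06,HJM20}, one folds it first in order to generalize
the observations. We justify this step for completeness; the theorem does not
depend on this section.

We use the \emph{regions} of~\cite{AD94}. For any finite set of clocks and the
bound $K$, they form a finite partition of the valuations. Two valuations
$v,v'$ of one region satisfy the same guards, and stay in a common region under
any reset. For every delay $t$ there is a delay $t'$ such that $v+t$ and
$v'+t'$ share a region. The projection of a region on a subset of the clocks is
a region.

\paragraph{Folding along a preorder.}
A preorder $\preceq$ on the states of $T$ is \emph{height-monotone} if
$p\preceq q$ implies that the subtree of $p$ is no higher than that of $q$. A
\emph{basis} is a prefix-closed set $U\ni\epsilon$ of pairwise incomparable
states such that each child $p$ of a state of $U$ satisfies $p\preceq h(p)$ for
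some $h(p)\in U$. The \emph{merging} keeps the locations in $U$ with their
outgoing transitions, and redirects each target $p$ to $h(p)$. It is
deterministic because $T$ is.

For the merging to be a model, the preorder has to respect signs. Let $V_p$ be
the union of the regions in which $T$ can enter $p$. Let $T_p(v,w)$ be the sign
of the state reached by reading $w$ from $p$ with valuation $v$, if this reading
is possible. Write $p\sqsubseteq q$ if $V_p\subseteq V_q$ and
$T_q(v,w)=T_p(v,w)$ whenever $v\in V_p$ and $T_p(v,w)$ is defined. Since $T$ is a
finite tree, this preorder is decidable by linear arithmetic.

\begin{proposition}\label{pr:fold}
Every height-monotone preorder has a basis. Every preorder included in
$\sqsubseteq$ is height-monotone, and its mergings are models.
\end{proposition}

The first sentence is Lemma~6.2 of~\cite{GJP06}; we include a proof.

\paragraph{The learning loop.}
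The learner repairs the graph, picks an admissible strategy, submits a merging
for $\sqsubseteq$, adds the counterexample to $W$ and starts again. Termination of
this outer loop is not proved in~\cite{HJM20}. It can be forced, at an
exponential cost in membership queries. To \emph{saturate} $W$ is to add a word
from each of the finitely many similarity classes of length at most $m$, where
$m$ is the greatest length in $W$.

\begin{proposition}\label{pr:loop}
If $W$ is saturated at the start of each round, the loop stops with an automaton
equivalent to the target, whichever admissible strategies are picked.
\end{proposition}

\section{Conclusion}

The correctness of timed decision graphs comes down to one fact: a recorded cut
never applies to a state, whereas a defect yields a cut that does, or a new
invalid word. Nothing in this argument depends on which resets are allowed. It
therefore gives the extension to deterministic timed automata proposed
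in~\cite{HJM20}, for known clocks and maximal constant. That these automata are
learnable by other methods was already known~\cite{Wag23,TZA24}.

Our bound on the number of repairs is exponential in the length of the
observations, and we make no claim about practical performance. We do not know
whether the outer loop terminates without saturation.

\appendix

\section{Algorithm}
\label{app:algo}

\begin{algorithm}[H]
\caption{Updating the observation structure}
\KwIn{observations $W$ and a list of cuts $C$}
\While{$\N(W,C)$ has a defect}{
  \eIf{the chosen defect is a language state $p$}{
    find an adjacent pair satisfying $p$ and add it to $W$\;
    let $u,u'\subseteq p$ be the $K$-closed words of this pair\;
    \If{$u\ne u'$}{separate $u$ from $u'$ by a consistency guard\;}
  }{
    separate two distinct causes by a validity guard\;
  }
}
\end{algorithm}

\section{Proofs}
\label{app:proofs}

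\subsection{Proofs of Section~\ref{sec:structure}}

\begin{proof}[of Proposition~\ref{pr:sound}]
Rule (i) only gives observed words. Rule (ii) preserves this, because $R_a$ is
nonempty and $W$ is prefix-closed.

Words with a losing prefix are invalid. Conversely, they form a set closed under
the three rules. This is clear for (i) and (iii). For (ii), if every $u(z,a,r)$
has a losing prefix and $u$ has none, then every $u(z,a,r)$ is itself losing. So
$u$ is losing, a contradiction.

Let $A$ be a model, which we may make total. Executed words are prefix-closed, so
it suffices to show that $A$ executes no losing word $u$. We use induction on the
derivation of $u$. If $A$ executes $u$, all timed words satisfying $u$ lead to one
location, so (i) does not hold. For any $z$ and $a$, some $a$-transition from this
location has a guard including $z$. Hence $A$ executes some $u(z,a,r)$, and the
induction hypothesis excludes (ii).

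The target is a model and executes $\epsilon$, so $\epsilon$ is valid. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:updates}}

\begin{proof}[of Lemma~\ref{lem:graph}]
We only start from an observed word $p(\true,a)$, and the two halves of a split
contain the observed words $d$ and $d'$ respectively. So all states are observed.
Their length is thus bounded, and the tree is finite. It is exactly pruned by
construction, the root being valid by Proposition~\ref{pr:sound}.

Suppose that a cut $(d,d',c)$ of $C$ applies to a decision state $p(g,a)$. When its
turn came, it applied to $p(g',a)$ for the part $g'\supseteq g$ of that moment, and
$g'$ was split by $c$. So $g$ cannot include the last classes of both $d$ and $d'$,
a contradiction.

Take a subtree without defect. Its labels are nonempty and differ from $\{+,-\}$,
so it is consistent. Suppose that a proper prefix of an observation satisfies one
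of its language states $p$, and let $a$ be the next action. Then $p(\true,a)$ is
observed, so the next prefix satisfies a decision state $p(g,a)$. That state has a
successor, which this prefix also satisfies. Completeness follows by
induction. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:search}]
Let $w_0,w_1$ be the two words, and let $w_\lambda=(1-\lambda)w_0+\lambda w_1$,
delay by delay. Each block sum is affine in $\lambda$. Call $\lambda\in[0,1]$
\emph{critical} if it is $0$ or $1$, or if a nonconstant block sum takes a value
in $\{0,\dots,K\}$ there. With $M=(K+1)n^2$, the critical values divide $[0,1]$
into at most $M+1$ intervals. In the interior of each one the words are similar,
so the sign is constant by (P2).

A binary search finds two consecutive critical values of opposite signs in at most
$\lceil\log_2(M+1)\rceil\le1+\log_2M$ queries. One more query gives the sign of
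the open interval $I$ between them. Let $\mu$ be the endpoint that has the other
sign. Choose $\mu'\in I$ so close to $\mu$ that each block sum changes by less
than~$1$. A block sum that is not an integer at $\mu$ avoids $\{0,\dots,K\}$ on
$I\cup\{\mu\}$, so its values at $\mu$ and $\mu'$ are $K$-equivalent. All clock
values are block sums, so $(w_\mu,w_{\mu'})$ is adjacent for any resets. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:causes}]
Write $d_r=u_r(z_r,a)$. Since $p$ is valid, so is $u_r\subseteq p$. By
Proposition~\ref{pr:sound}, the invalid word $d_r\cdot r$ is therefore itself
losing, hence observed. If all $d_r$ were one word $u(z,a)$, rule (ii) would make
$u\subseteq p$ invalid. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
\emph{Item 1.} A repair only queries convex combinations of observations and their
prefixes, so $m$ does not change. It either makes invalid a $K$-closed word that
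was valid, or separates two words contained in one state, at some position $i$. In
the second case the cut applies to the $i$-th decision state on the branch to that
state, in the graph before the repair. By Lemma~\ref{lem:graph}, this cut was not
yet in $C$. Invalid words stay invalid and cuts are never removed. There are
finitely many $K$-closed words of length at most $m$, and finitely many cuts made
of such words. So the sequence is finite.

\emph{Item 2.} Lemma~\ref{lem:graph} gives completeness, consistency and exact
pruning. Each constraint of a decision state $p(g,a)$ is $c$ or $\neg c$ for a cut
$(d,d',c)$ that applied to some $p(g',a)$ with $g\subseteq g'$. This cut was made by
a repair, so $c$ is a consistency or validity guard at position $|p|+1$ for two
words beginning with $d$ and $d'$. Thus the graph is well guarded. Every decision
state has a successor, so an admissible strategy exists. The completeness argument
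of Lemma~\ref{lem:graph} works with any choice of successors. Each observation is
therefore read by the resulting tree, and ends in a state whose label is its sign.

\emph{Item 3.} The partitions at positions $i\le|s|$ do not change, and the prefixes
of the valid state $s$ are valid by rule (iii). So $s$ stays in the graph. By item~1
its subtree ends up without defect, and the argument of item~2 applies to it. The
words of each new cut begin with $K$-closed words contained in $s$. No other state
of length $|s|$ contains these, so the cut splits no guard elsewhere. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:candidate}}

\begin{proof}[of Proposition~\ref{pr:fold}]
Start from $U=\emptyset$. Call a state \emph{open} if it is the root or a child of a
state of $U$, and is not $\preceq$ any state of $U$. While open states exist, add
to $U$ one that is $\preceq$-maximal among the open states of greatest height. Only
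incomparability needs a proof. If $p$ was added before $q$, then $q\not\preceq p$.
Suppose that $p\preceq q$. When $p$ was chosen, the first state $q'$ outside $U$ on
the branch to $q$ was open, since it was added then or later. Hence
$\mathrm{height}(q')\le\mathrm{height}(p)\le\mathrm{height}(q)$. This forces $q'=q$
and equal heights, contradicting the maximality of $p$.

Now let $\preceq$ be included in $\sqsubseteq$, and let $p\preceq q$. All states are
observed, so a longest branch below $p$ is followed by some word from a valuation
in $V_p$. That word can also be read from $q$, which proves height-monotonicity.

We show by induction on $|w|$ that, for $q\in U$ and $v\in V_q$, the merging started
in $(q,v)$ gives $w$ the sign $T_q(v,w)$ whenever this is defined. The empty word is
immediate. Otherwise the first step takes $T$ to some $(p,v')$ and the merging to
$(h(p),v')$, leaving a word $w'$. By the properties of regions $v'\in V_p$. Hence
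$v'\in V_{h(p)}$ and $T_{h(p)}(v',w')=T_p(v',w')$, and the induction hypothesis
applies. Taking the initial configuration shows that the merging is a model, since
$T$ is one and reads every observation. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{pr:loop}]
Let $A$ be the target, made total, and consider one round. The tree $T$ has height
at most $m$. By saturation and (P2), it reads every word of length at most $m$ and
gives it the right sign.

Run $T$ and $A$ in parallel on disjoint copies of the clocks. The \emph{type} of a
state $p$ is the set of pairs $(\ell,\rho)$ such that some word leads $T$ to $p$ and
$A$ to $\ell$, with joint valuation in the region $\rho$. (Types resemble the state
estimates of~\cite{BSJK11}.) For such a pair, any $(v,v^*)\in\rho$ and any $w$ with
$|w|\le m-|p|$,
\[
T_p(v,w)\text{ is the sign that $A$ gives to $w$ from }(\ell,v^*).\tag{$*$}
\]
Indeed, this holds at a point of $\rho$ that is actually reached. It extends to all
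of $\rho$, because the delays of $w$ can be matched one by one from the reached
point so that the same guards hold in both automata.

Let $p$ and $q$ have the same type, with $|q|\le|p|$. Projecting regions gives
$V_p=V_q$, and $(*)$ then gives $p\sqsubseteq q$. So a basis has at most one state of
each type. The number of possible types depends only on $A$, $X$ and $K$. The
candidates thus have boundedly many locations and accept only finitely many
languages. Each is correct on all earlier counterexamples by
Proposition~\ref{pr:fold}, so no language is submitted twice. Hence some equivalence
query succeeds. \qed
\end{proof}

\end{document}
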